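# The Price of Attack-Agnostic Defense Against Manipulation Attacks under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defense against manipulation attacks under *local differential privacy* (LDP) is *attack-agnostic* if it uses no knowledge of the attacker. We show that this ignorance can have a polynomial price for one-round, pure ε-LDP protocols. Suppose that the error grows at rate $a$ in the fraction of users corrupted before the protocol starts, and at rate $b$ in the fraction corrupted adaptively. For $d$ counting queries and constant ε, the best rates are separately $a\asymp1$ and $b\asymp\sqrt d$. We prove that a single protocol with attack-free error at most $1/8$ must have $ab\gtrsim d$, and we attain the optimal tradeoff for every ε. For every finite family of linear queries and sufficiently many users, we characterize the achievable pairs $(a,b)$ up to constants. For $\epsilon\le1$, a product law extends to nonlinear estimation tasks on finite domains. Finally, for linear queries, a second round that asks a single question removes the price.**

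## 1. Introduction

Under LDP the server sees only randomized reports, and it must amplify them to recover a statistic. Corrupted users can exploit this amplification by forging reports [2], [3]. They can be obtained in two ways. An *oblivious* attacker acquires accounts before the collection starts, for example by buying them. An *adaptive* attacker first looks at what the server asks each user, and then decides whom to compromise. The server does not know which attacker it faces.

**Existing Defenses.** Cheu, Smith and Ullman [2] use public randomness to limit the influence of each report. Zhao et al. [1] develop this idea into RobustLDP, a framework for all privacy budgets, and set the goal of a defense that needs no knowledge of the attacker. Both kinds of attacker appear in [2] and in the later work [5]. However, the known lower bounds [2], [4] treat one threat model at a time. They do not say whether one protocol can match the best tailored defense against each attacker.

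**Our Results.** We show that in one round it generally cannot, and we determine what can be achieved. Call a protocol $(r,a,b)$-robust if $q$ corruptions among $n$ users leave an expected error of at most $r+aq/n$ when they are oblivious, and at most $r+bq/n$ when they are adaptive.

TABLE 1: Achievable coefficients up to absolute constants, for $r\le1/8$ and sufficiently large $n$. Here $\tau=\tanh(\epsilon/2)$, $V=\max\{1,d/(\epsilon\tau)\}$, and always $1/\tau\lesssim a\le b$.

| Task | Best $a$ alone | Best $b$ alone | Both, one round | Both, two rounds |
|---|---|---|---|---|
| $d$ counting queries | $1/\tau$ | $\sqrt V$ | $ab\gtrsim V$ | no tradeoff |
| Frequency estimation | $1/\tau$ | $\max\{1,\sqrt{d/e^\epsilon}\}/\tau$ | $a^2\ln\frac{2b}{a}\gtrsim \frac{d}{\tau^2e^\epsilon}$ | no tradeoff |
| Any linear task | $1/\tau$ | Theorem 2 | Theorem 2 | no tradeoff |

For example, take $d$ counting queries, $\epsilon=1$ and large $n$. One attacker obliviously controls a $d^{-1/4}$ fraction of the users, and another adaptively controls a $32d^{-3/4}$ fraction. A server that knows which of the two is present can achieve error $O(d^{-1/4})$. A one-round server that does not know has worst-case error at least $1/4$, however many users it has.

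Our contributions are the following.

- For counting queries, we determine the one-round tradeoff for every ε (Theorem 1).
- For every linear task and every ε, we characterize the one-round tradeoff for large $n$. Up to constants, a pair with $a\gtrsim1/\tau$ is achievable exactly when one LDP channel admits, for each query and its negation, a nearly unbiased estimator with values in $[-b,a]$ (Theorem 2). We evaluate this tradeoff for frequency estimation (Corollary 1).
- For $\epsilon\le1$ and any task with a finite domain and a metric loss, we prove a product law. If one one-round protocol tolerates an oblivious fraction $\gamma$ and an adaptive fraction $\rho$, then another, given enough users, tolerates an adaptive fraction $\Omega(\sqrt{\gamma\rho})$ with twice the error (Theorem 3).
- For linear tasks, two rounds attain both one-round optima. For counting queries with $\epsilon\le1$ and large $d$, $\Theta(n/\sqrt d)$ follow-up users are necessary and sufficient (Theorem 4).

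All results are information-theoretic and do not cover defenses based on cryptography.

**Roadmap.** Sections 2 and 3 set up the model, and Section 4 presents the attacks. Sections 5, 6 and 7 treat counting queries, general tasks and the second round. Section 8 reviews related work. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Local Differential Privacy

The users hold independent samples $x_1,\dots,x_n$ from an unknown distribution $P$ on a finite set $\mathcal X$. All alphabets are finite but may be arbitrarily large. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

**Definition 1.** *A channel $Q$ is ε-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$.*

A *one-round protocol* follows the framework of [1]. The server draws pre-defined information $s_1,\dots,s_n$ from any joint distribution, independently of the data. User $i$ computes $Y_i\sim Q_i(\cdot|x_i,s_i)$, where $Q_i$ is ε-LDP for each value of $s_i$. The server receives possibly altered reports $Z_1,\dots,Z_n$ and applies any randomized aggregator to its *view* $(s,Z)$.

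Let $\tau=\tanh(\epsilon/2)\asymp\min\{\epsilon,1\}$. If $p,p'$ are the output laws of an ε-LDP channel on two input distributions, then $|p-p'|\le\tau(p+p')$ pointwise. Hence
$$\mathrm{TV}(p,p')\le\tau,\qquad \mathrm{KL}(p'\|p)\le\sum(p'-p)\ln\frac{p'}{p}\le2\epsilon\tau. \tag{1}$$

*Randomized response* (RR) maps $t\in[-1,1]$ to a random sign with mean $\tau t$. It is ε-LDP.

### 2.2. Standard Tools

For each $j\in[N]$, let $T_{1j},\dots,T_{nj}$ be independent, with $|T_{ij}|\le B$ and $\mathbb ET_{ij}^2\le v$. Bernstein's maximal inequality [8, Ch. 2] states that
$$\mathbb E\max_j\Big|\frac1n\sum_i(T_{ij}-\mathbb ET_{ij})\Big|\lesssim\sqrt{\frac{v\ln 2N}{n}}+\frac{B\ln 2N}{n}. \tag{2}$$
If also $T_{ij}\ge0$ and $\mathbb ET_{ij}\le u$, we can take $v=Bu$. For any fixed set $\mathcal C$ of at most $q$ indices, this gives
$$\mathbb E\max_j\sum_{i\in\mathcal C}T_{ij}\lesssim qu+B\ln 2N. \tag{3}$$

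We also use Krivine's rounding [9], [10]. For any two finite families $\{u\}$, $\{v\}$ in a Euclidean unit ball, there are jointly distributed random signs $A_u,B_v$ with
$$\mathbb E[A_uB_v]=\kappa\langle u,v\rangle,\qquad \kappa=\tfrac2\pi\ln(1+\sqrt2)>\tfrac12. \tag{4}$$

## 3. Problem Formulation and Existing Solutions

### 3.1. Threat Model

**Attacker's goals.** The attacker maximizes the estimation error.

**Attacker's capabilities.** An attacker with budget $q$ selects a set $\mathcal C$ of at most $q$ users and replaces their reports by arbitrary symbols of the report alphabet. For $i\notin\mathcal C$, we have $Z_i=Y_i$.

**Attacker's knowledge.** Every attacker knows the protocol and $P$, and sees $s$ and $Y$ before writing the forged reports. The types differ only in when $\mathcal C$ is selected.

- An *oblivious* attacker selects $\mathcal C$ independently of the data and of the protocol's randomness.
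- An *assignment-adaptive* attacker selects $\mathcal C$ after seeing $s$ only.
- An *adaptive* attacker selects $\mathcal C$ after seeing $s$ and $Y$.

The first two are the public-string-oblivious and public-string-adaptive attackers of [2]. The third is the attacker of [1], [4].

### 3.2. Problem Formulation

A *linear task* is a family $\mathcal F$ of $N$ functions $f:\mathcal X\to[-1,1]$. The target is $\mu(P)=(Pf)_{f\in\mathcal F}$, where $Pf=\mathbb E_Pf(x)$. The error is $\|\hat\mu-\mu\|=\max_f|\hat\mu_f-Pf|$. We normalize so that $\mathcal F=-\mathcal F$ and some $f$ attains both $1$ and $-1$.

**Counting queries.** Here $\mathcal X=\{\pm1\}^d$ and $\mathcal F=\{\pm x_j\}$. This is mean estimation with $\ell_\infty$ error.

**Frequency estimation.** Here $\mathcal X=[d]$ with $d\ge2$, and $\mathcal F=\{\pm1\}^d$. This is estimation of $P$ with $\ell_1$ error. An estimate in $\mathbb R^{\mathcal F}$ can be replaced by the nearest $\mu(\hat P)$ at the cost of a factor 2.

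**Definition 2.** *A protocol is $(r,a,b)$-robust if, for every $P$ and every budget $q\ge0$, its expected error is at most $r+aq/n$ under every oblivious attack and at most $r+bq/n$ under every adaptive attack.*

Oblivious attacks are special adaptive attacks, so we always take $a\le b$. The target in [1] is the sample mean. Its expected distance from $\mu(P)$ is at most $\sqrt{2\ln N/n}$, which affects only $r$.

### 3.3. Existing Solutions

Consider counting queries with $\epsilon=1$.

**User splitting.** Each user is asked about one coordinate. This gives $a=O(1)$ [2]. An adaptive attacker can concentrate on the users of one coordinate, so $b\asymp d$.

**Random projection.** The $\ell_2$ protocols of [1], [2] can be applied to $x/\sqrt d$. Their guarantee is of order $\sqrt d$, up to logarithmic factors, against either attacker.

**Drawbacks.** Neither guarantee is optimal against both attackers. The server can run both protocols, but when the answers disagree it must decide which to trust.

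## 4. Our Approach

### 4.1. Intuitions

An oblivious attacker can slightly distort the answers to every question. An adaptive attacker can heavily distort the answers to a few questions. Now compare two data distributions $P$ and $P'$. Under $P$, the oblivious attacker makes the weakly informative questions look as if the truth were $P'$. Under $P'$, the adaptive attacker makes the strongly informative questions look as if the truth were $P$. The server sees the same thing in both cases. Neither attacker has to imitate an honest execution, so both can use smaller budgets than they would need alone.

### 4.2. General Framework

The *pooled channel* of a one-round protocol reports on a uniformly random user:
$$W(i,s,y\,|\,x)=\tfrac1n\,\mathrm P(s_i=s)\,Q_i(y|x,s).$$
It is ε-LDP. We write $WP$ for its output law on input $P$.

**Lemma 1.** *Fix a one-round protocol and distributions $P,P'$. In each case below, there are an oblivious attack on data from $P$ with budget $4\gamma n$, and a second attack on data from $P'$ with budget $4\rho n$, such that the two views have total variation distance at most $1/2$.*

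1. *The second attack is oblivious, and $\gamma=\rho=\tau$.*
2. *The second attack is assignment-adaptive, $\gamma\in(0,1]$, and $\rho=\mathrm{KL}(WP'\|WP)/\gamma$.*
3. *The second attack is adaptive, $\gamma\in[0,1]$, and $\rho=\sum_z\big((1-\gamma)WP(z)-WP'(z)\big)_+$.*

The attacks are constructed in Appendix A. The two views can be coupled to agree with probability at least $1/2$, so the two expected errors sum to at least $\|\mu(P)-\mu(P')\|/2$. An $(r,a,b)$-robust protocol therefore satisfies
$$\|\mu(P)-\mu(P')\|\le4r+8a\gamma+8b\rho. \tag{5}$$
In case 1 we may replace $b$ by $a$. Taking point masses whose targets are at distance 2 gives
$$a\ge\frac{3}{32\tau}\qquad\text{whenever } r\le\tfrac18. \tag{6}$$

## 5. Counting Queries

### 5.1. Method Description

The protocol interpolates between user splitting and the hypercube mechanism of Duchi, Jordan and Wainwright [7], with the random signs supplied by the server. Let $k=\min\{\lceil\epsilon\rceil,d\}$, and let $w$ be odd with $kw\le d$.

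**Pre-defined information.** Each user independently receives $k$ uniformly random disjoint blocks $S_1,\dots,S_k\subseteq[d]$ of size $w$, and a uniform $\sigma\in\{\pm1\}^d$.

**Local randomizer.** For each $l\in[k]$, the user applies RR with budget $\epsilon/k$ to $\operatorname{sign}\sum_{j\in S_l}\sigma_jx_j$ and reports the result $y_l$.

**The aggregator.** Define
$$\beta_w=2^{-(w-1)}\binom{w-1}{(w-1)/2},\qquad a_0=\frac{1}{\beta_w\tanh(\epsilon/2k)},\qquad b_0=\frac{a_0d}{kw},$$
and $g_j(s,y)=b_0\sum_l\mathbf 1(j\in S_l)\,\sigma_jy_l$. The estimate of coordinate $j$ is $\frac1n\sum_ig_j(s_i,Z_i)$, clipped to $[-1,1]$.

### 5.2. Theoretical Analysis

**Theorem 1.** *Consider $d$ counting queries and any $\epsilon>0$. Let $V=\max\{1,d/(\epsilon\tau)\}$.*

*(Lower bound) Let $\gamma,\rho\in(0,1]$ satisfy $\gamma\rho\ge32\epsilon\tau/d$. For every one-round ε-LDP protocol, some $P$ gives expected error at least $1/4$, either under an oblivious attack with budget $\gamma n$ or under an assignment-adaptive attack with budget $\rho n$. Every one-round $(r,a,b)$-robust protocol with $r\le1/8$ has*
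$$a\gtrsim1/\tau\qquad\text{and}\qquad ab\gtrsim V.$$

*(Privacy and performance guarantee) Let $1/\tau\le a\le b$ and $ab\ge V$. Let $w$ be the largest odd integer not exceeding $\min\{a^2\tau^2,d/k\}$. Then the protocol of Section 5.1 is ε-LDP and*
$$\Big(O\big(\sqrt{V\ln(2d)/n}\big),\,O(a),\,O(b)\Big)\text{-robust.}$$

The proof is in Appendix B. We note three consequences.

- A protocol that is optimal against adaptive attackers has $b\asymp\sqrt V$, and hence $a\asymp\sqrt V$. It gains nothing when the attacker is only oblivious.
- Every protocol with $r\le1/8$ misses one of the two optimal coefficients by a factor $\Omega(d^{1/4})$ when $\epsilon\le1$, and $\Omega((d/\epsilon)^{1/4})$ when $1\le\epsilon\le d$.
- The attack-free error bound is the same along the whole curve. For $\epsilon\le1$ it is the minimax rate of [7].

## 6. General Tasks

### 6.1. Method Description

**Definition 3.** *An $(r,a,b)$-certificate for $\mathcal F$ is an ε-LDP channel $W$, together with functions $g_f$ on its outputs, such that for all $f\in\mathcal F$ and $x\in\mathcal X$,*
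$$-b\le g_f\le a,\qquad \big|\mathbb E_{z\sim W(\cdot|x)}\,g_f(z)-f(x)\big|\le r.$$

We do not require $g_{-f}=-g_f$. A certificate yields the following protocol.

**Pre-defined information.** Independently for each user, $s_i=\star$ with probability $1/2$. Otherwise $s_i$ is a uniform element of $\mathcal F$.

**Local randomizer.** If $s_i=\star$, the user applies $W$ to $x_i$. If $s_i=f$, the user applies RR to $f(x_i)$.

**The aggregator.** Compute
$$L_f=\frac2n\sum_{i:s_i=\star}g_f(Z_i),\qquad M_f=\frac{2N}{\tau n}\sum_{i:s_i=f}Z_i.$$
Output $\hat\mu_f=\operatorname{median}\{L_f,\,M_f,\,-L_{-f}\}$, clipped to $[-1,1]$.

The median works for a different reason under each attacker. Under an adaptive attack, $L_f$ and $-L_{-f}$ both move by $O(bq/n)$. Under an oblivious attack, $M_f$ stays accurate, $L_f$ can hardly be pushed up, and $-L_{-f}$ can hardly be pushed down.

### 6.2. Theoretical Analysis

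**Theorem 2.** *Fix any linear task and any $\epsilon>0$.*

*(Lower bound) Suppose that a one-round ε-LDP protocol, with any number of users, is $(r,a,b)$-robust with $r\le1/8$. Then $a\gtrsim1/\tau$, and a $(2r,\,8a+2,\,8b+1)$-certificate exists.*

*(Privacy and performance guarantee) Given an $(r,a,b)$-certificate with $r\le1$ and $1/\tau\le a\le b$, the protocol of Section 6.1 is ε-LDP and*
$$\Big(O\Big(r+\sqrt{(ab+N/\tau^2)\ln (N)/n}\Big),\,O(a),\,O(b)\Big)\text{-robust.}$$

The proof is in Appendix C. Up to absolute constants and a term that vanishes as $n\to\infty$, the median of three averages thus matches every one-round defense, including those that use detection or post-processing.

The tradeoff need not be a hyperbola. For frequency estimation it is exponential.

**Corollary 1.** *Consider frequency estimation and any $\epsilon>0$. Every one-round $(r,a,b)$-robust ε-LDP protocol with $r\le1/8$ satisfies*
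$$a^2\ln\frac{2b}{a}\gtrsim\frac{d}{\tau^2e^\epsilon}.$$
*Conversely, let $1/\tau\le a\le b$ and $a^2\ln(2b/a)\ge d/(\tau^2e^\epsilon)$. For every $r>0$ and all sufficiently large $n$, there is a one-round $(r,O(a),O(b))$-robust ε-LDP protocol.*

The proof is in Appendix D. The converse uses Theorem 2 with $N=2^d$, so it needs $n$ exponential in $d$. The lower bound holds for all $n$. Up to a factor $\sqrt{\ln n}$, the bound of RobustLDP [1] is the endpoint $a=b$ of this curve. Improving the endpoint by a large factor $K$ against oblivious attackers costs a factor $e^{\Omega(K^2)}$ against adaptive ones.

Next we drop linearity. Let $\mathcal P$ be any set of distributions on $\mathcal X$, and let $\theta$ map $\mathcal P$ into a metric space. A protocol *has accuracy $\delta$* under a class of attacks if, for every $P\in\mathcal P$ and every such attack, its output is within $\delta$ of $\theta(P)$ with probability at least $0.9$.

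**Theorem 3.** *Let $\epsilon\le1$ and $\gamma,\rho\in(0,1]$. Suppose that a one-round ε-LDP protocol has accuracy $\delta$ under oblivious attacks with budget $\gamma n$, and also under assignment-adaptive attacks with budget $\rho n$. Then for every $n'\ge C|\mathcal X|/(\gamma\rho)$, where $C$ is an absolute constant, there is a one-round ε-LDP protocol with $n'$ users and one-bit reports that has accuracy $2\delta$ under adaptive attacks with budget $n'\sqrt{\gamma\rho}/500$.*

The proof is in Appendix E. Let $\rho^*$ be the supremum of the adaptive fractions at which one-round protocols can reach accuracy $2\delta$. Theorem 3 says that $\gamma\rho\lesssim(\rho^*)^2$. Any factor gained over $\rho^*$ against oblivious attackers is therefore lost against adaptive ones.

## 7. A Second Round

### 7.1. Method Description

In a *sequential* protocol, users are queried in rounds and each user reports once. The pre-defined information may depend on earlier reports. An oblivious attacker fixes $\mathcal C$ at the start, while the other attackers spend their total budget as the rounds proceed.

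Fix a linear task and two one-round ε-LDP protocols $\Pi_1,\Pi_2$ for $n_1$ users each. Let $n=2n_1+m$ with $1\le m\le n_1$.

**First round.** The server splits the users uniformly at random into groups of sizes $n_1,n_1,m$. It runs $\Pi_1$ and $\Pi_2$ on the first two groups, obtaining $\hat\mu^1$ and $\hat\mu^2$.

**Second round.** The server finds a query $f^*$ that maximizes $|\hat\mu^1_f-\hat\mu^2_f|$. The last $m$ users answer $f^*$ by RR. Let $M$ be the average of their reports divided by $\tau$.

**The aggregator.** The server outputs the candidate whose $f^*$-coordinate is closer to $M$. This is Scheffé's selection rule [11].

### 7.2. Theoretical Analysis

**Theorem 4.** *(Privacy and performance guarantee) Suppose that, for all $P$ and $q$, $\Pi_1$ has expected error at most $r+aq/n_1$ under oblivious attacks, and $\Pi_2$ has expected error at most $r+bq/n_1$ under adaptive attacks, with $a\le b$. Then the two-round protocol is ε-LDP and*
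$$\Big(3r+\frac{2}{\tau\sqrt m},\ \ 9a+\frac4\tau,\ \ 9b+\frac{4n}{\tau m}\Big)\text{-robust.}$$

*(Lower bound) Suppose that a sequential ε-LDP protocol for $d$ counting queries is $(r,a,b)$-robust with $r\le1/8$ and $a\ge1$, and queries at most $m$ users after its first round. Then $ab\gtrsim d/(\epsilon\tau)$ or $m\gtrsim n/(\tau b)$.*

The proof is in Appendix F. For counting queries, take the two endpoints of Theorem 1 and $m\asymp n/(\tau\sqrt V)$. This gives $a\asymp1/\tau$ and $b\asymp\sqrt V$ together, with attack-free error $O(\sqrt{V\ln(2d)/n})$. Once $d/\max\{1,\epsilon\}$ exceeds a large constant, the lower bound shows that this order of $m$ is necessary.

## 8. Related Work

**Manipulation attacks and defenses.** The closest work is [2]. It distinguishes oblivious from assignment-adaptive attackers, and proves its $\ell_\infty$ upper bound for the former only. Acharya, Sun and Zhang [4] prove lower bounds for adaptive attackers by coupling. The upper bounds in [1] cover large ε, and [5] treats sparse vectors under two contamination models. Server-side defenses are studied in [6], [17], and [6] also treats cryptographic verification and selective dropout. To our knowledge, no earlier work proves a tradeoff between the guarantees that one LDP protocol gives against these two types of attacker.

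**Robust statistics and adaptation.** Lower bounds from overlapping contamination neighborhoods are standard [12]. Comparing neighborhoods of different kinds is analogous to the between-class modulus of Cai and Low [13]. Oblivious and adaptive contamination are compared in [15], [16], in models without server-assigned information. Tradeoffs between corruption thresholds under an unknown model also occur in Byzantine agreement [18].

**Linear queries under LDP.** Edmonds, Nikolov and Ullman [14] characterize the attack-free error through factorization norms and duality. Our certificates are in the same spirit, with an asymmetric range constraint in place of a norm.

## 9. Conclusion

A one-round defense generally has to choose between optimal protection against oblivious attackers and optimal protection against adaptive ones. We have characterized this choice for all linear tasks with sufficiently many users, and shown that one follow-up question removes it. Two problems remain open. One is the tradeoff when $n$ is much smaller than the number of queries. The other is the best sequential protocol against an attacker who holds both kinds of budget at once.

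## References

[1] P. Zhao, Z. Zhang, J. Dong, J. Wu, Z. Liu, S. Wang, and Y. Gao, "An attack-agnostic defense framework against manipulation attacks under local differential privacy," in *IEEE S&P*, 2025.

[2] A. Cheu, A. Smith, and J. Ullman, "Manipulation attacks in local differential privacy," in *IEEE S&P*, 2021.

[3] X. Cao, J. Jia, and N. Z. Gong, "Data poisoning attacks to local differential privacy protocols," in *USENIX Security*, 2021.

[4] J. Acharya, Z. Sun, and H. Zhang, "Robust testing and estimation under manipulation attacks," in *ICML*, 2021.

[5] P. Zhao et al., "Robust estimation of sparse numerical vectors under local differential privacy," arXiv:2607.27815, 2026.

[6] H. Sun, J. Imola, and X. He, "Robust, lightweight locally differentially private histogram estimation and the role of dropout attacks," arXiv:2611.24623, 2026.

[7] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *JASA*, 2018.

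[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[9] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Advances in Mathematics*, 1979.

[10] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM Journal on Computing*, 2006.

[11] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[12] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Annals of Statistics*, 2018.

[13] T. T. Cai and M. G. Low, "On adaptive estimation of linear functionals," *Annals of Statistics*, 2005.

[14] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *STOC*, 2020.

[15] G. Blanc and G. Valiant, "Adaptive and oblivious statistical adversaries are equivalent," arXiv:2410.13548, 2024.

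[16] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," in *FOCS*, 2023.

[17] J. Chhor and F. Sentenac, "Robust estimation of discrete distributions under local differential privacy," in *ALT*, 2023.

[18] E. Blum, J. Katz, and J. Loss, "Synchronous consensus with optimal asynchronous fallback guarantees," in *TCC*, 2019.

## Appendix A. The Attacks: Proof of Lemma 1

It suffices to construct two attacks whose views have the same law, and which corrupt at most $\gamma n$ and $\rho n$ users in expectation. Each attacker then skips all corruptions beyond $4\gamma n$ or $4\rho n$, respectively. By Markov's inequality, this changes each view by at most $1/4$ in total variation.

Given $s$, the honest reports are independent. Let $p_i$ and $p'_i$ be the laws of $Y_i$ given $s_i$ under $P$ and $P'$. We choose a distribution $\pi_i\ge(1-\gamma)p_i$ that depends on $i$ and $s_i$.

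The first attacker corrupts each user independently with probability $\gamma$, before $s$ is drawn. A corrupted user reports a sample from $(\pi_i-(1-\gamma)p_i)/\gamma$. Given $s$, the reports then have law $\prod_i\pi_i$. It remains to choose $\pi_i$ and to produce the same law from $P'$.

**Cases 1 and 2.** Suppose that $\rho_i\in[0,1]$ satisfies
$$\sum_y\max\{(1-\gamma)p_i(y),\,(1-\rho_i)p'_i(y)\}\le1. \tag{7}$$
Let $\pi_i$ be any distribution that dominates this maximum. The second attacker corrupts user $i$ independently with probability $\rho_i$, and then reports a sample from $(\pi_i-(1-\rho_i)p'_i)/\rho_i$. This produces $\prod_i\pi_i$.

In case 1, take $\rho_i=\tau$, which does not depend on $s$. By (1), the sum in (7) is at most $(1-\tau)(1+\tau)\le1$.

In case 2, take $\rho_i=\min\{1,K_i/\gamma\}$, where $K_i=\mathrm{KL}(p'_i\|p_i)$. The expected number of corruptions is at most $\sum_i\mathbb EK_i/\gamma=n\,\mathrm{KL}(WP'\|WP)/\gamma$.

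If $\rho_i=1$, then (7) is immediate. Otherwise put $\lambda=1-\gamma$ and $\lambda'=1-\rho_i$. Let $U$ be the sum in (7), and let $D$ be the same sum with the minimum in place of the maximum. Then $U+D=\lambda+\lambda'$. By the Cauchy–Schwarz and Jensen inequalities,
$$UD\ge\lambda\lambda'\Big(\sum_y\sqrt{p_i(y)p'_i(y)}\Big)^2\ge\lambda\lambda'e^{-K_i}\ge\lambda\lambda'-K_i.$$
Therefore
$$(1-U)(1-D)\ge(1-\lambda)(1-\lambda')-K_i=\gamma\rho_i-K_i=0.$$
Since $D\le\lambda<1$, we conclude that $U\le1$.

**Case 3.** Choose a distribution $\pi_i$ with
$$(1-\gamma)p_i\le\pi_i\le\max\{(1-\gamma)p_i,\,p'_i\}.$$
This is possible because the left side has mass at most 1 and the right side has mass at least 1. Then
$$\mathrm{TV}(\pi_i,p'_i)=\sum_y(\pi_i-p'_i)_+\le\sum_y\big((1-\gamma)p_i-p'_i\big)_+.$$
The second attacker sees $Y_i\sim p'_i$ and converts it into $Z_i\sim\pi_i$ by a maximal coupling, independently for each $i$. Summing over $i$ and averaging over $s$ bounds the expected number of changes by $\rho n$. ∎

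## Appendix B. Proof of Theorem 1

**Lower bound.** Let $P$ be uniform on $\{\pm1\}^d$, and let $P_{j,\pm}$ be $P$ conditioned on $x_j=\pm1$. Draw $X\sim P$ and $Z\sim W(\cdot|X)$. Independence of the coordinates and (1) give
$$\sum_{j=1}^d\frac12\sum_{\pm}\mathrm{KL}(WP_{j,\pm}\|WP)=\sum_{j=1}^dI(X_j;Z)\le I(X;Z)\le2\epsilon\tau.$$
Hence some $P'=P_{j,\pm}$ satisfies
$$\mathrm{KL}(WP'\|WP)\le2\epsilon\tau/d,\qquad\|\mu(P)-\mu(P')\|=1. \tag{8}$$

Apply case 2 of Lemma 1 with $\gamma/4$ in place of $\gamma$. The first budget is $\gamma n$, and the second is at most $32\epsilon\tau n/(d\gamma)\le\rho n$. The two expected errors sum to at least $1/2$, which proves the first claim.

Now let the protocol be $(r,a,b)$-robust with $r\le1/8$. By (6), $a\gtrsim1/\tau$, and both $\gamma=1/(16a)$ and $\rho=1/(16b)$ lie in $(0,1]$. At these budgets both errors are at most $3/16<1/4$. Thus $\gamma\rho<32\epsilon\tau/d$, which means $ab>d/(8192\,\epsilon\tau)$. Also $ab\ge a^2\gtrsim1$, so $ab\gtrsim V$.

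**Privacy.** The $k$ reports compose to an ε-LDP channel.

**Parameters.** We have $\tanh(\epsilon/2k)\asymp\tau$ and $\beta_w\asymp w^{-1/2}$. Therefore
$$a_0b_0\asymp\frac{d}{k\tau^2}\asymp V,\qquad a_0\asymp\frac{\sqrt w}{\tau}\asymp\min\{a,\sqrt V\}.$$
It follows that $b_0\asymp\max\{V/a,\sqrt V\}\le b$.

**The error of honest execution.** For $j\in S_l$, the other $w-1$ signed coordinates of the block sum to zero with probability $\beta_w$. So
$$\mathbb E_\sigma\Big[\sigma_j\operatorname{sign}\sum_{j'\in S_l}\sigma_{j'}x_{j'}\Big]=\beta_wx_j.$$
Coordinate $j$ lies in some block with probability $kw/d$. Thus $\mathbb E[g_j|x]=x_j$, $|g_j|\le b_0$ and $\mathbb Eg_j^2=a_0b_0$. Put $t=a_0b_0\ln(2d)/n$. Since $a_0\ge1$, (2) bounds the expected error by $O(\sqrt t+t)$.

**The error caused by manipulation.** A forged report changes coordinate $j$ by at most $2b_0/n$, and only if that user's blocks contain $j$. An adaptive attack therefore adds at most $2b_0q/n$.

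For an oblivious attack, condition on $\mathcal C$, which is independent of the blocks. By (3), the expected addition is at most a constant times
$$\frac{b_0}{n}\Big(\frac{qkw}{d}+\ln2d\Big)\le\frac{a_0q}{n}+t.$$

If $t\le1$, the terms $t$ are absorbed by $\sqrt t$. If $t>1$, clipping bounds the error by $2\le2\sqrt t$. ∎

## Appendix C. Proof of Theorem 2

**Lower bound.** The bound on $a$ is (6). Let $W$ be the pooled channel, and fix $f\in\mathcal F$.

Every nonnegative measure $R$ on $\mathcal X$ of mass $|R|\le1$ can be written as $(1-\gamma)P$ with $\gamma=1-|R|$, and then $Pf\le Rf+\gamma$. By (5) and case 3 of Lemma 1, for all such $R$ and all distributions $P'$,
$$P'f-Rf-(8a+1)(1-|R|)-8b\sum_z\big(WR(z)-WP'(z)\big)_+\le4r.$$
The left side is the minimum, over functions $h$ with $0\le h\le8b$, of
$$P'f-Rf-(8a+1)(1-|R|)-\sum_zh(z)\big(WR(z)-WP'(z)\big).$$
This expression is affine in $h$ and affine in $(R,P')$, and both range over polytopes. By the minimax theorem, a single $h$ keeps it at most $4r$ for all $(R,P')$. With $F(x)=f(x)+\sum_zh(z)W(z|x)$, this says
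$$P'F-RF\le4r+(8a+1)(1-|R|).$$

Taking $P'$ and $R$ to be point masses gives $\max F-\min F\le4r$. Taking $R=0$ gives $\max F\le8a+1+4r\le8a+2$. Also $\min F\ge-1$, because $h\ge0$.

Let $c=(\max F+\min F)/2$ and $g_f=c-h$. Then $-(8b+1)\le g_f\le8a+2$, and
$$\big|\mathbb E[g_f|x]-f(x)\big|=|c-F(x)|\le2r.$$
The channel $W$ is the same for all $f$, so this is the required certificate.

**Privacy.** Each user applies one ε-LDP channel.

**The error of honest execution.** Let $\bar L_f,\bar M_f$ be the statistics computed from $Y$, and let
$$\Delta=\max_f\max\{|\bar L_f-Pf|,\,|\bar M_f-Pf|\}.$$
From $(a-g_f)(g_f+b)\ge0$, $|\mathbb Eg_f|\le2$ and $a\ge1$, we get $\mathbb Eg_f^2\le ab+2b\le3ab$.

So $\bar L_f$ is an average of $n$ independent terms that are bounded by $2b$, have second moment at most $6ab$, and have bias at most $r$. Similarly, $\bar M_f$ is an average of unbiased terms that are bounded by $2N/\tau$ and have second moment $2N/\tau^2$. With $t=(ab+N/\tau^2)\ln(N)/n$, inequality (2) gives $\mathbb E\Delta\lesssim r+\sqrt t+t$.

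**Adaptive attacks.** For every $f$ we have $|L_f-\bar L_f|\le4bq/n$. Both $L_f$ and $-L_{-f}$ are then within $\Delta+4bq/n$ of $Pf$, and so is the median.

**Oblivious attacks.** For every $f$,
$$L_f-\bar L_f\le\frac1n\sum_{i\in\mathcal C}2\cdot\mathbf 1(s_i=\star)\big(a-g_f(Y_i)\big),\qquad |M_f-\bar M_f|\le\frac1n\sum_{i\in\mathcal C}\frac{4N}{\tau}\mathbf 1(s_i=f).$$
The summands of the first sum lie in $[0,4b]$ and have mean at most $3a$. Those of the second lie in $[0,4N/\tau]$ and have mean $2/\tau\le2a$. Let $\Delta'$ be the maximum of the two right sides over $f$. Since $\mathcal C$ is independent of $(s,Y)$, (3) gives $\mathbb E\Delta'\lesssim aq/n+t$.

Now $L_f$ and $M_f$ are both at most $Pf+\Delta+\Delta'$. Likewise, $M_f$ and $-L_{-f}$ are both at least $Pf-\Delta-\Delta'$. Hence the median is within $\Delta+\Delta'$ of $Pf$. The terms $t$ are absorbed as in Appendix B. ∎

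## Appendix D. Proof of Corollary 1

**Lower bound.** Discarding one symbol if needed, assume that $d$ is even. Let $P$ be uniform. For $\xi\in\{\pm1\}^{d/2}$, define $P_\xi(2l-1)=(1+\xi_l)/d$ and $P_\xi(2l)=(1-\xi_l)/d$. Then $\|P-P_\xi\|_1=1$.

Fix an output $z$ of the pooled channel with $WP(z)>0$, and put $v_x=W(z|x)/\sum_{x'}W(z|x')$. Then $\sum_xv_x=1$, $v_x\le e^\epsilon/d$, and
$$U_\xi(z):=1-\frac{WP_\xi(z)}{WP(z)}=\sum_l\xi_l(v_{2l}-v_{2l-1}).$$
The coefficients satisfy
$$\sum_l(v_{2l}-v_{2l-1})^2\le\tau^2\sum_l(v_{2l}+v_{2l-1})^2\le\frac{2\tau^2e^\epsilon}{d}=:\omega.$$

Set $\gamma=1/(32a)$, which is at most 1 by (6), and set $t=\gamma^2/(2\omega)$. For uniform $\xi$, Hoeffding's inequality gives
$$\mathbb E_\xi\big(U_\xi(z)-\gamma\big)_+\le\int_\gamma^\infty e^{-u^2/(2\omega)}\,du\le\frac{\omega}{\gamma}e^{-t}=\frac{\gamma}{2t}e^{-t}.$$

With $P'=P_\xi$, the quantity $\rho$ in case 3 of Lemma 1 equals $\mathbb E_{z\sim WP}(U_\xi(z)-\gamma)_+$. So some $\xi$ has $\rho\le\gamma e^{-t}/(2t)$. Then (5) gives $1/4\le8b\rho$, and hence $te^t\le b/(2a)$. Since $te^t\ge e^t-1$ and $b\ge a$, we get $t\le\ln(2b/a)$. Finally, $t=d/(4096\,a^2\tau^2e^\epsilon)$.

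**Upper bound.** By Theorem 2, it suffices to build a $(0,O(a),O(b))$-certificate. Let $k=\lceil e^\epsilon\rceil$ and $\ell=\lceil\log_2(2b/a)\rceil$.

The channel draws independent uniform maps $h:[d]\to[k]$, $G:[d]\to[\ell]$ and $\sigma:[d]\to\{\pm1\}$, and uniform offsets $o_1,\dots,o_\ell\in\{\pm\frac12\}$. It outputs all of these together with a pair $(J,\zeta)$. With probability
$$\eta=\frac{e^\epsilon-1}{e^\epsilon+2k-1}\ge\frac\tau3,$$
the pair is $(h(x),\sigma(x))$. Otherwise it is uniform on $[k]\times\{\pm1\}$. This is $2k$-ary randomized response, so the channel is ε-LDP.

For $f\in\{\pm1\}^d$ and $j\in[\ell]$, let
$$H_j=o_j+\zeta\sum_{l:\,h(l)=J,\ G(l)=j}f(l)\sigma(l).$$
Let $E_f$ be the event that all $H_j$ are negative.

If the pair is uniform, then given $h,G,J,\zeta$ the $H_j$ are independent, symmetric and nonzero. So $E_f$ has probability $2^{-\ell}$.

If the pair is truthful, the $H_j$ are still conditionally independent, and they are symmetric for $j\ne G(x)$. The remaining one is $H_{G(x)}=f(x)+T$. Here $T$ is an offset plus $B$ independent signs, with $B\sim\mathrm{Bin}(d-1,1/(k\ell))$. It is negative with probability $(1-\beta f(x))/2$, where
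$$\beta=\mathrm P\big(|T|=\tfrac12\big)=\mathbb E\Big[2^{-B}\binom{B}{\lfloor B/2\rfloor}\Big]\gtrsim\mathbb E(1+B)^{-1/2}\ge\Big(1+\frac{d}{k\ell}\Big)^{-1/2}.$$
The last step is Jensen's inequality.

Combining the two cases, $\mathrm P(E_f|x)=2^{-\ell}(1-\eta\beta f(x))$. Hence
$$g_f=\frac{1-2^\ell\,\mathbf 1(E_f)}{\eta\beta}$$
is unbiased for $f(x)$. It is at most $1/(\eta\beta)\lesssim\tau^{-1}\sqrt{1+d/(e^\epsilon\ell)}\lesssim a$. Since $2^\ell\le4b/a$, it is at least $-O(b)$. ∎

## Appendix E. Proof of Theorem 3

**Separation.** Let $W$ be the pooled channel of the given protocol. For $P,P'\in\mathcal P$, we claim that
$$\mathrm{KL}(WP'\|WP)\le\gamma\rho/16\quad\Longrightarrow\quad\operatorname{dist}(\theta(P),\theta(P'))\le2\delta. \tag{9}$$
Indeed, case 2 of Lemma 1, applied with $\gamma/4$, gives attacks within the two budgets whose views are at distance at most $1/2$. If the targets were more than $2\delta$ apart, accuracy would force this distance to be at least $0.8$.

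**Embedding.** Fix $x_0\in\mathcal X$ and let $\nu=W(\cdot|x_0)$. On the support of $\nu$, define
$$\psi(x)=\Big(\frac{W(z|x)-\nu(z)}{(e^\epsilon-1)\sqrt{\nu(z)}}\Big)_z,\qquad\psi(P)=\mathbb E_P\psi(x).$$
By privacy, $\|\psi(x)\|_2\le1$ and $WP\ge e^{-\epsilon}\nu$. We bound KL by $\chi^2$, and use $e^\epsilon-1=\tau(e^\epsilon+1)$ and $\epsilon\le1$, to get
$$\mathrm{KL}(WP'\|WP)\le e^\epsilon(e^\epsilon-1)^2\|\psi(P)-\psi(P')\|_2^2\le38\tau^2\|\psi(P)-\psi(P')\|_2^2. \tag{10}$$

**The new protocol.** Let $\mathcal U$ be a $\frac12$-net of the unit sphere in the span of the vectors $\psi(x)$, with $|\mathcal U|\le5^{|\mathcal X|}$. Each user receives an independent copy of the signs $(A_u)_{u\in\mathcal U}$ and $(B_x)_{x\in\mathcal X}$ given by (4) for the families $\mathcal U$ and $\{\psi(x)\}$. User $i$ applies RR to $B_{x_i}$.

The server computes the average $m_u$ of $A_uZ_i/(\kappa\tau)$ over the users. Put $t=\sqrt{\gamma\rho}/(100\tau)$. The server outputs $\theta(\hat P)$ for any $\hat P\in\mathcal P$ with
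$$\max_{u\in\mathcal U}|m_u-\langle u,\psi(\hat P)\rangle|\le t.$$
If there is no such $\hat P$, the output is arbitrary.

**Accuracy.** Without attack, $m_u$ is an average of independent terms that are bounded by $2/\tau$ and have mean $\langle u,\psi(P)\rangle$. By Hoeffding's inequality and a union bound, all deviations are at most $t/5$ with probability at least $0.9$ once $n'\ge C|\mathcal X|/(\gamma\rho)$. The attack moves each $m_u$ by at most $(4/\tau)\sqrt{\gamma\rho}/500=4t/5$.

On this event the true $P$ satisfies the constraint, so some $\hat P$ is selected. The net property gives $\|\psi(\hat P)-\psi(P)\|_2\le4t$. By (10),
$$\mathrm{KL}(W\hat P\|WP)\le\frac{38}{625}\gamma\rho\le\frac{\gamma\rho}{16}.$$
Now (9) completes the proof. ∎

## Appendix F. Proof of Theorem 4

**Privacy and performance.** Each user sends one ε-LDP report.

Let $\hat\mu$ be the selected candidate. For either $j\in\{1,2\}$, the choices of $f^*$ and $\hat\mu$ give
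$$\|\hat\mu-\hat\mu^j\|=|\hat\mu_{f^*}-\hat\mu^j_{f^*}|\le2|\hat\mu^j_{f^*}-M|.$$
Therefore
$$\|\hat\mu-\mu\|\le3\|\hat\mu^j-\mu\|+2|M-Pf^*|. \tag{11}$$
The data of the last group are independent of $f^*$. If $q_3$ of its users are corrupted, then
$$\mathbb E|M-Pf^*|\le\frac{1}{\tau\sqrt m}+\frac{2\,\mathbb Eq_3}{\tau m}.$$

Condition on the split. The executions of $\Pi_1$ and $\Pi_2$ are independent, so what the attacker sees in one is only internal randomness for its attack on the other. The attack induced on each thus has the same type as the original and budget at most $q$.

For an oblivious attack, $\mathcal C$ is independent of the split, so $\mathbb Eq_3\le qm/n$, and we use (11) with $j=1$. For an adaptive attack, $q_3\le q$, and we use (11) with $j=2$. Since $n_1\ge n/3$, the stated bounds follow.

**Lower bound.** View the first round as a one-round protocol in which unqueried users send a fixed symbol. Choose $P,P'$ as in (8) for its pooled channel. In that round, run the attacks from case 2 of Appendix A with $\gamma=1/(32a)$.

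For a later user, let $p,p'$ be the laws of the honest report under $P,P'$, given the history and that user's pre-defined information. The oblivious attacker leaves this report unchanged. The other attacker corrupts the user with probability $1-e^{-\epsilon}\le2\tau$, and then sends a sample from $(p-e^{-\epsilon}p')/(1-e^{-\epsilon})$. This is a distribution by privacy. The report has law $p$ in both executions, so the two views have the same law.

The second attacker corrupts at most $\rho n$ users in expectation, where
$$\rho=\frac{2\epsilon\tau}{d\gamma}+\frac{2\tau m}{n}.$$
Truncating the budgets as in Appendix A gives (5) again, so
$$\frac14\le\frac{512\,ab\,\epsilon\tau}{d}+\frac{16\,b\tau m}{n}.$$
One of the two terms is at least $1/8$, which proves the claim. ∎
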